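# Monte Carlo Estimation for Imprecise Probabilities: How the Bias Shrinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte Carlo estimator of a lower expectation is known to have a non-positive bias whose absolute value does not increase with the sample size. We show when, and by how much, it actually decreases. Without further hypotheses, we bound the gain from two extra samples from below, with a sharp constant, and we determine all possible bias sequences. For separable models, the decrease is strict at every sample size, except possibly on an initial segment or on multiples of a single integer $q\ge2$. We also obtain exponential and polynomial lower bounds on the gain, with optimal rates.

## 1. Introduction

Minimising a Monte Carlo average over a parameter tends to give a value that is too low. In stochastic programming, Mak, Morton and Wood [11] and Norkin, Pflug and Ruszczyński [14] showed that this bias cannot get worse when a sample is added. The underlying inequality for convex functions of averages goes back to Marshall and Proschan [12]. Troffaes [15] studied the bias for imprecise probabilities, and Decadt, de Cooman and De Bock [4] proved its monotonicity for arbitrary sets of distributions, where the estimator need not be measurable.

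The quantity of interest is the lower expectation $\inf_{t\in T}\mathrm E^{P_t}(f)$ of a map $f$ over a set of distributions $\{P_t:t\in T\}$. One draws independent samples $X_1,X_2,\dots$ from one distribution $P$ and computes

$$L_n=\inf_{t\in T}\frac1n\sum_{k=1}^nf_t(X_k),\tag{1}$$

where the maps $f_t$ satisfy $\mathrm E^P(f_t)=\mathrm E^{P_t}(f)$. Importance sampling and inverse transform sampling both have this form. If $-b_n$ denotes the bias, then the Bias Theorem of [4] states that $b_1\ge b_2\ge\dots\ge0$ whenever $b_1$ is finite.

This does not guarantee that further samples help at all. Neither does an asymptotic formula such as $b_n\sim cn^{-1/2}$, which is compatible with arbitrarily long plateaus. Mattei and Garreau [13] strengthen the inequality of [12] for strictly convex functions, and Barczy and Páles [2] work with quasi-arithmetic means and general moduli of convexity. But a lower envelope need not have any such curvature: for finite $T$ it is piecewise affine.

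The closest precedent concerns distributions $P$ with two atoms. The expectation of $L_n$ is then a Bernstein polynomial of a concave function. Aramă [1] gave a formula for the difference of consecutive Bernstein polynomials, and they are known to coincide at certain degrees for piecewise linear functions with rational knots [7].

Here we treat arbitrary $P$ and $T$. We replace the inequality $b_n-b_{n+2}\ge0$ by a quantitative one, which gives lower bounds of the optimal order at every large $n$. We also show that, in separable models, the set of sample sizes with $b_n=b_{n+1}$ is closed under greatest common divisors. As a consequence, once the bias has started to shrink, it never stalls twice in a row.

Section 2 fixes the setting and Section 3 states the results. Section 4 applies them to an estimator from the reliability literature and gives examples that show their sharpness. Section 5 lists what remains open. The proofs are in the Appendix.

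## 2. Monte Carlo Estimation

### 2.1. Notation and Setting

We adopt the assumptions of [4]. Thus $P$ is a Borel probability measure on $\mathbb R$, the index set $T$ is non-empty, and $\mathscr F=\{f_t:t\in T\}$ is a class of real Borel maps with $\sup_t\mathrm E^P(|f_t|)<\infty$. Every such class comes from an estimation problem: take for $f$ the identity and for $P_t$ the distribution of $f_t(X_1)$. We write

$$\underline e=\inf_t\mathrm E^P(f_t),\qquad \overline e=\sup_t\mathrm E^P(f_t),\qquad \hat{\mathrm E}_n(h)=\frac1n\sum_{k=1}^nh(X_k).$$

Expectation with respect to the samples is denoted by $\mathrm E$.

We regard $L_n$ as a map on $\mathbb R^n$. By [16, Lemma 1.2.1] it has a maximal measurable minorant $Z_n$. This is an extended real Borel map with $Z_n\le L_n$ everywhere, such that any Borel map $h\le L_n$ satisfies $h\le Z_n$ almost surely. By taking the maximum over all permutations of the arguments, we make $Z_n$ symmetric. If $L_n$ is measurable, we take $Z_n=L_n$.

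Since $L_n\le\hat{\mathrm E}_n(f_t)$ for each $t$, the number

$$m_n=\mathrm E(Z_n)\in[-\infty,\underline e]$$

is well defined. It is the inner expectation of the estimator used in [4]; see [16, Lemma 1.2.5]. For the same reason, the outer expectation lies between $m_n$ and $\underline e$. The *absolute bias* and the *gain* from two extra samples are

$$b_n=\underline e-m_n,\qquad \delta_n=b_n-b_{n+2}.$$

### 2.2. Separable Classes

We call $\mathscr F$ *separable* if there is a countable $T_0\subseteq T$ with the following property. For all $r$ and $x\in\mathbb R^r$, the vectors $(f_t(x_1),\dots,f_t(x_r))$ with $t\in T_0$ are dense among those with $t\in T$.

This holds if $T$ is countable. It also holds if $T$ is a separable metric space and $f_t(x)$ is continuous in $t$. It therefore covers the setting of [15] and the Lipschitz and differentiability criteria of [4]. We assume separability only where we say so.

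## 3. Estimator Properties

### 3.1. Bias

For $n\ge2$, let $R=(X_3,\dots,X_n)$ and define the mixed difference

$$\square Z_n=Z_n(X_1,X_2,R)-Z_n(X_{n+1},X_2,R)-Z_n(X_1,X_{n+2},R)+Z_n(X_{n+1},X_{n+2},R).$$

It vanishes for an ordinary Monte Carlo average, so it measures the interaction between samples that the infimum creates.

**Theorem 1 (Bias).** *Either $m_n=-\infty$ for all $n$, or all $m_n$ are finite. In the second case,*

$$m_n\le\underline e\quad\text{and}\quad0\le m_{n+1}-m_n\le\frac{\overline e-m_n}{n+1}\qquad(n\ge1),\tag{2}$$

*and*

$$b_n-b_{n+2}\ge\tfrac14\,\mathrm E\big(|\square Z_n|\big)\qquad(n\ge2).\tag{3}$$

*The constant $1/4$ cannot be increased.*

The first two inequalities in (2) are those of [4]. The dichotomy shows that the hypothesis made there is necessary for the bias to be finite at any sample size. **From now on we assume it: $m_1>-\infty$.**

No further relation between the numbers $m_n$, $\underline e$ and $\overline e$ holds in general.

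**Proposition 2.** *Any real numbers $\underline e\le\overline e$ and $m_1,m_2,\dots$ that satisfy (2) are realised by some $P$ and $\mathscr F$. They are also coordinatewise limits of numbers realised with finite $T$.*

### 3.2. Strict Decrease

We say that the bias *stalls* at $n$ if $b_{n+1}=b_n$, and we let $S$ be the set of all such $n$. By Proposition 2, $S$ can be any subset of $\mathbb N=\{1,2,\dots\}$. For separable classes it is severely restricted.

**Theorem 3 (Strictness).** *Let $\mathscr F$ be separable.*

1. *If $n,n'\in S$, then $\gcd(n,n')\in S$.*
2. *If $1\in S$ and $n\in S$, then $\{1,\dots,n\}\subseteq S$.*
3. *If $n\in S$, then for $P^2$-almost all $(x,y)$ the map $\theta\mapsto\inf_t\{(1-\theta)f_t(x)+\theta f_t(y)\}$ is affine on each interval $[j/n,(j+1)/n]$, $0\le j<n$.*

*Consequently, exactly one of the following holds:*

- *$S$ is empty;*
- *$S$ is a non-empty initial segment of $\mathbb N$, possibly all of $\mathbb N$;*
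- *$q\in S\subseteq q\mathbb N$ for some integer $q\ge2$.*

In particular, $b_n=b_{n+2}$ forces $b_1=b_2=\dots=b_{n+2}$. Part 3 gives a way to prove strict decrease at all sample sizes by examining only two sample points.

### 3.3. Speed of the Decrease

Let $m_\infty=\lim_nm_n$. Consider finite decompositions $P=\sum_i\alpha_iQ_i$, with $\alpha_i>0$ and probability measures $Q_i$, for which there are $t_i\in T$ such that

$$\sum_i\alpha_i\mathrm E^{Q_i}(f_{t_i})<m_\infty.\tag{4}$$

Let $I$ be the infimum of $\max_i\mathrm{KL}(Q_i\|P)$ over these decompositions. Here $\mathrm{KL}$ is relative entropy and $\inf\emptyset=\infty$.

**Theorem 4.** *We always have*

$$\liminf_{n\to\infty}\delta_n^{1/n}\ge\exp(-I).$$

*If $\mathscr F$ is separable, then $I<\infty$ unless the bias is constant in $n$.*

*If $T$ is finite, the bound is exact. More precisely, let $f_*\in\mathscr F$ have expectation $\underline e$. Then, with $\max\emptyset=0$,*

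$$\lim_{n\to\infty}\delta_n^{1/n}=\exp(-I)=\max_{t:\,P(f_t<f_*)>0}\ \inf_{\lambda\ge0}\mathrm E^P\big(\exp(\lambda(f_*-f_t))\big).\tag{5}$$

The gain is much larger when a slight change of $P$ changes the optimal parameter. To express this, take a Borel set $A$ with $p=P(A)\in(0,1)$, and put

$$\ell_t(\theta)=\theta\,\mathrm E^P(f_t\mid A)+(1-\theta)\,\mathrm E^P(f_t\mid A^c).$$

The map $\inf_t\ell_t$ is concave and equals $\underline e$ at $\theta=p$.

**Theorem 5.** *Suppose that, for some $a\in\mathbb R$, $\kappa>0$ and $\beta\ge1$,*

$$\inf_t\ell_t(\theta)\le\underline e+a(\theta-p)-\kappa|\theta-p|^\beta\qquad\text{for all }\theta\in[0,1].\tag{6}$$

*Then there are $c,C>0$, depending only on $p$, $\kappa$ and $\beta$, such that $b_n\ge cn^{-\beta/2}$ for all $n$, and*

$$b_n-b_{n+2}\ge c\,\frac{b_n}{n}\exp\big(-Cn\,b_n^{2/\beta}\big)\qquad\text{whenever }n\ge3\text{ and }b_n\le c.\tag{7}$$

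*If moreover $b_n=O(n^{-\beta/2})$, then there is a $c'>0$ such that $b_{n+2}\le(1-c'/n)b_n$ for all large $n$, and*

$$0<\liminf_{n\to\infty}n^{1+\beta/2}\delta_n<\infty.$$

Condition (6) holds with $\beta=2$ if $\inf_t\ell_t$ has a negative second derivative at $p$.

It holds with $\beta=1$ if $\underline e$ is attained by two maps $f_s$ and $f_t$ that are not almost surely equal. Indeed, for $A=\{f_s<f_t\}$, the lines $\ell_s$ and $\ell_t$ pass through $(p,\underline e)$ with different slopes. The matching bound $b_n=O(n^{-1/2})$ holds, for instance, if $T$ is a bounded subset of $\mathbb R^d$ and $|f_s-f_t|\le\|s-t\|F$ for a square-integrable $F$ [16, Theorems 2.7.11 and 2.14.2]. In such a model, every two extra samples eventually remove at least a constant times $n^{-3/2}$ of bias.

## 4. Examples

### 4.1. Strict Decrease in a Practical Example

In the beam example of Fetz and Oberguggenberger [6], whose consistency was established in [4], $f$ is the indicator of a Borel set $B$ of safe states. The densities $p_t$ are normal, with parameters

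$$t=(\mu,\sigma)\in T=[\underline\mu,\overline\mu]\times[\underline\sigma,\overline\sigma],\qquad\underline\sigma>0.$$

Importance sampling from a normal density $p_o$ gives $f_t=\mathbb I_B\,p_t/p_o$.

**Proposition 6.** *In this example, one of two things happens. Either a single corner of $T$ minimises $t\mapsto p_t(x)$ for almost all $x\in B$, and then $b_n=0$ for all $n$. Or $b_1>b_2>b_3>\cdots$.*

### 4.2. Examples of Stalling

Every case of Theorem 3 occurs with finite $T$. The following claims are checked in the Appendix.

**(a)** Let $P$ be uniform on $\{0,1\}$, and let $\mathscr F$ consist of $0$ and $x\mapsto\theta-x$, where $0<\theta<1$. Then $S=\{n:n\theta\in\mathbb Z\}$. This gives both $S=\emptyset$ and $S=q\mathbb N$. It is the Bernstein polynomial phenomenon mentioned in the Introduction, and it explains why our lower bounds involve two extra samples rather than one.

**(b)** Let $N\ge1$, let $P$ be uniform on $T=\{1,\dots,N+2\}$, and let $f_t=\mathbb I_{\{t\}}$. Then $S=\{1,\dots,N\}$.

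**(c)** Let $P$ be uniform on $\{1,2,3,4\}$, and let $\mathscr F$ consist of the constant $1/6$ and the eight maps $\mathbb I_{\{i\}}$ and $\frac12-\mathbb I_{\{i\}}$. Then $2,6\in S$ but $4\notin S$. So $S$ need not be an arithmetic progression.

### 4.3. Sharpness of the Bounds

Let $P$ be uniform on $\{-1,1\}$ and let $f_\pm(x)=\pm x$. Then $L_2=-(1+X_1X_2)/2$, so $\square Z_2=-(X_1-X_3)(X_2-X_4)/2$ and $\mathrm E(|\square Z_2|)=1/2$. Also $b_2=1/2$ and $b_4=3/8$. Hence (3) is an equality for $n=2$.

The exponential factor in (7) cannot be dropped. Let $P$ be uniform on $[-1,1]$, and let $\mathscr F$ consist of $\pm\operatorname{sign}$ and of $-\epsilon\mathbb I_H$ for all finite sets $H$. Then (6) holds with $p=1/2$, $\kappa=2$ and $\beta=1$, whatever $\epsilon>0$ is, and

$$b_n=\epsilon+\mathrm E\big((|\hat{\mathrm E}_n(\operatorname{sign})|-\epsilon)^+\big).$$

If $\epsilon\ge n^{-1/2}$, then $b_n\le2\epsilon$, and Hoeffding's inequality gives $\delta_n\le2\exp(-n\epsilon^2/2)\le2\exp(-nb_n^2/8)$.

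## 5. Conclusion

We have made the Bias Theorem of [4] quantitative under its original hypotheses, and we have found all bias sequences that those hypotheses allow. In separable models, stalls are confined to an initial segment or to the multiples of one integer. The gain from two extra samples obeys lower bounds with optimal rates.

Two questions remain open. We have not determined exactly which sets closed under greatest common divisors occur as $S$. And all our arguments use independent samples, so they say nothing about Markov chain samplers.

## Appendix A. Proofs of the Results

Standard facts from probability theory, as found in [10], are used without comment.

### A.1. Proof of Theorem 1

For $x\in\mathbb R^{n+1}$, let $x^{(k)}$ be $x$ with its $k$-th entry deleted. A sample mean is the average of its leave-one-out means, so, as in [4, 11],

$$L_{n+1}(x)\ge\frac1{n+1}\sum_{k=1}^{n+1}L_n(x^{(k)}).\tag{8}$$

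Replacing $L_n$ by $Z_n$ on the right gives a Borel minorant of $L_{n+1}$. Hence $m_n\le m_{n+1}$.

Next, for $x\in\mathbb R^n$, let $h(x)=(n+1)\int Z_{n+1}(x,y)\,P(\mathrm dy)$. The integrand has an integrable majorant, so $h$ is well defined and Borel. For every $t$ we have $h(x)\le\sum_kf_t(x_k)+\overline e$. Thus $(h-\overline e)/n$ is a Borel minorant of $L_n$, and

$$(n+1)m_{n+1}\le nm_n+\overline e.$$

These two inequalities give the dichotomy and (2).

For (3), fix $x\in\mathbb R^{n+2}$ such that $Z_n(x_J)$ is finite for every set $J$ of $n$ indices. This excludes only a Borel null set. For $t\in T$, put

$$d_t(J)=\frac1n\sum_{k\in J}f_t(x_k)-Z_n(x_J)\ge0.$$

Let $J_1,\dots,J_4$ be the four index sets in the definition of $\square Z_n$, in order. Since $\mathbb I_{J_1}+\mathbb I_{J_4}=\mathbb I_{J_2}+\mathbb I_{J_3}$, the terms involving $f_t$ cancel, and

$$|\square Z_n(x)|=|d_t(J_1)-d_t(J_2)-d_t(J_3)+d_t(J_4)|\le\sum_{i=1}^4d_t(J_i).$$

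Averaging over all permutations $\pi$ of the $n+2$ coordinates gives

$$\operatorname*{Av}_JZ_n(x_J)+\frac14\operatorname*{Av}_\pi|\square Z_n(x_\pi)|\le\frac1{n+2}\sum_{k=1}^{n+2}f_t(x_k).$$

The left-hand side is Borel and does not depend on $t$. Setting it equal to $-\infty$ on the excluded set makes it a minorant of $L_{n+2}$. Taking expectations yields $m_n+\frac14\mathrm E(|\square Z_n|)\le m_{n+2}$. Sharpness was shown in Section 4.3. ∎

### A.2. Proof of Proposition 2

Condition (2) says that $m_n\le\underline e$ and that both $m_n$ and $n(\overline e-m_n)$ are non-decreasing.

Let $P$ be uniform on $[0,1]$. For each finite non-empty $H\subset[0,1]$, let $f_H$ equal $m_{|H|}$ on $H$ and $\overline e$ elsewhere. Let $\mathscr F$ consist of these maps and the constants $\underline e$ and $\overline e$. Its lower and upper expectations are $\underline e$ and $\overline e$.

Consider $n$ distinct sample points. If $H$ contains $j\ge1$ of them, then

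$$\hat{\mathrm E}_n(f_H)=\overline e-\frac jn(\overline e-m_{|H|})\ge\overline e-\frac jn(\overline e-m_j)\ge m_n,$$

with equality when $H$ is the sample. All other maps in $\mathscr F$ have sample mean at least $\underline e$. So $L_n=m_n$ almost surely.

For the second claim, fix $N$, take $P$ uniform on $\{1,\dots,M\}$, and use only subsets $H$ of this set with $|H|\le N$. Let $M\to\infty$. Then $\mathrm E^P(f_H)\to\overline e$ uniformly in $H$. For $n\le N$ we still have $L_n=m_n$ on samples without repetitions, whose probability tends to one. All maps take values in $[m_1,\overline e]$, so $\mathrm E(L_n)\to m_n$. Since $N$ is arbitrary, the claim follows. ∎

### A.3. Proof of Theorem 3

For $x\in\mathbb R^r$ and $c\in[0,\infty)^r$, let

$$\Psi_x(c)=\inf_t\sum_{i=1}^rc_if_t(x_i).$$

Replacing $T$ by $T_0$ changes neither $\Psi_x$ nor any $L_n$, so we take $T$ countable. All these infima are then Borel in $x$. Since $L_1=\inf_tf_t$ is integrable, $\Psi_x$ is finite for almost all $x$. It is positively homogeneous and superadditive.

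We write $e_1,\dots,e_r$ for the unit vectors and $|c|=\sum_ic_i$. We say that $\Psi$ is *linear along* $v_1,\dots,v_s\in[0,\infty)^r$ if

$$\Psi\Big(\sum_i\lambda_iv_i\Big)=\sum_i\lambda_i\Psi(v_i)\tag{9}$$

for all $\lambda\in[0,\infty)^s$.

**Lemma 7.** *Let $\Psi$ be finite, positively homogeneous and superadditive. If (9) holds for one $\lambda$ with all entries positive, then $\Psi$ is linear along $v_1,\dots,v_s$.*

*Proof.* The left-hand side of (9) minus the right-hand side is a non-negative superadditive function of $\lambda$. It is therefore non-decreasing in each coordinate. It vanishes at all positive multiples of a strictly positive vector, and so it vanishes everywhere. ∎

The next lemma extends a stall to samples with repeated points, even when such samples have probability zero.

**Lemma 8.** *Let $n\in S$ and $r\ge1$. For $P^r$-almost all $x$, and for every non-negative integer vector $c$ with $|c|=n+1$, the map $\Psi_x$ is linear along $\{c-e_i:c_i>0\}$.*

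*Proof.* Let $X=(X_1,\dots,X_r)$, and partition $\mathbb R$ into half-open intervals of length $2^{-j}$. Given $X$, draw independent variables $Y^j_{i,a}$, for $i\le r$ and $a\ge1$, where $Y^j_{i,a}$ has the law $P$ conditioned on the interval that contains $X_i$. We need two facts.

*Fact 1.* The joint law of any $k$ of these variables, with $j$ fixed, is absolutely continuous with respect to $P^k$. Indeed, it is a countable mixture of products of conditioned versions of $P$.

*Fact 2.* For any $a_1,\dots,a_r$, let $Y^j=(Y^j_{1,a_1},\dots,Y^j_{r,a_r})$. If $h$ is Borel and almost everywhere finite, then $h(Y^j)\to h(X)$ in probability as $j\to\infty$. To see this, note that $Y^j$ has law $P^r$ and that $\|Y^j-X\|_\infty\le2^{-j}$. By Lusin's theorem, $h$ is uniformly continuous on a compact set of measure at least $1-\epsilon$. Both vectors lie in that set with probability at least $1-2\epsilon$.

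Now let $J_1,\dots,J_r$ be finite index sets of sizes $d_1,\dots,d_r$. We claim that

$$U_j:=\inf_t\sum_i\sum_{a\in J_i}f_t(Y^j_{i,a})\longrightarrow\Psi_X(d)\quad\text{in probability.}\tag{10}$$

For the upper bound, restrict the infimum to a finite $H\subseteq T$. By Fact 2, the restricted infimum converges in probability to $\min_{t\in H}\sum_id_if_t(X_i)$. This decreases to $\Psi_X(d)$ as $H$ increases to $T$.

For the lower bound, average over all choices $a_i\in J_i$, taking $a_i=1$ if $J_i$ is empty. For every $t$,

$$\sum_i\sum_{a\in J_i}f_t(Y^j_{i,a})=\operatorname*{Av}_{a_1,\dots,a_r}\sum_id_if_t(Y^j_{i,a_i})\ge\operatorname*{Av}_{a_1,\dots,a_r}\Psi_{(Y^j_{1,a_1},\dots,Y^j_{r,a_r})}(d).$$

By Fact 2, the last expression converges in probability to $\Psi_X(d)$. This proves (10).

Since $n\in S$, the two sides of (8) have the same finite expectation, so (8) is an equality almost everywhere. By Fact 1, it is almost surely an equality for the sample $(Y^j_{i,a})_{i\le r,\,a\le c_i}$. Apply (10) to this sample and to each of its leave-one-out subsamples. We obtain

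$$n\Psi_X(c)=\sum_{i:\,c_i>0}c_i\Psi_X(c-e_i)\quad\text{almost surely.}$$

Because $nc=\sum_ic_i(c-e_i)$, Lemma 7 applies. There are only finitely many $c$, so one null set serves for all of them. ∎

**Proof of Theorem 3.** Throughout, $x$ lies outside the relevant null sets and $\Psi=\Psi_x$.

*Part 3.* Apply Lemma 8 with $r=2$ and $c=(n-j,j+1)$.

*Part 1.* Write $n=aq$ and $n'=a'q$, with $a$ and $a'$ coprime. Take $r=q+1$ and $v_i=\mathbf 1-e_i$, where $\mathbf 1=(1,\dots,1)$. Fix $i<r$, and let

$$\chi(\theta)=\Psi\big((1-\theta)v_r+\theta v_i\big).$$

For $0\le j<a$, the vector $c=(a-j)v_r+jv_i+e_r$ has $|c|=n+1$, $c_i>0$ and $c_r>0$. Moreover,

$$c-e_r=(a-j)v_r+jv_i,\qquad c-e_i=(a-j-1)v_r+(j+1)v_i.$$

By Lemma 8, $\chi$ is affine on $[j/a,(j+1)/a]$. The same holds with $a'$ in place of $a$. The two grids have no common point in $(0,1)$, so $\chi$ is affine on $[0,1]$. In particular,

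$$\Psi\big((a-1)v_r+v_i\big)=(a-1)\Psi(v_r)+\Psi(v_i).\tag{11}$$

This identity also holds for $i=r$, by homogeneity.

Now take $c=av_r+e_r=(a,\dots,a,1)$. Then $|c|=n+1$, and $c-e_i=(a-1)v_r+v_i$ for all $i$. By Lemma 8 and (11),

$$\Psi\Big(\sum_ic_i\big((a-1)v_r+v_i\big)\Big)=\sum_ic_i\big((a-1)\Psi(v_r)+\Psi(v_i)\big).$$

This is (9) for $v_1,\dots,v_r$ with strictly positive coefficients. By Lemma 7, $\Psi$ is linear along these vectors. Since $\sum_iv_i=q\mathbf 1$, we get $q\Psi(\mathbf 1)=\sum_i\Psi(v_i)$. Integrating over $x$ gives $m_{q+1}=m_q$.

*Part 2.* We show by induction on $r=2,\dots,n+1$ that $\Psi_x$ is linear along $e_1,\dots,e_r$ for almost all $x\in\mathbb R^r$. For $r=2$, this is Lemma 8 for the stall at $1$.

For $r\ge3$, take $c=(1,\dots,1,n+2-r)$. Each of $c-e_1$ and $c-e_2$ has a zero entry. By the induction hypothesis, both satisfy $\Psi(v)=\sum_kv_k\Psi(e_k)$. By Lemma 8 for the stall at $n$, so does their sum. That sum is strictly positive, so Lemma 7 completes the induction.

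For $r=n+1$, we obtain $L_{n+1}=\hat{\mathrm E}_{n+1}(L_1)$ almost surely. Hence $m_{n+1}=m_1$, and monotonicity gives the claim.

Finally, if $S$ is non-empty, Part 1 shows that $q=\min S$ divides every element of $S$. Part 2 handles the case $q=1$. ∎

### A.4. Proof of Theorem 4

We first show that a small gain forces the estimator to be close to an ordinary Monte Carlo average. This uses the projection of Hoeffding and Hájek [8, 9].

**Lemma 9.** *For $n\ge2$, let $u_n(x)=n\,\mathrm E(Z_n\mid X_1=x)-(n-1)m_n$. Then $\mathrm E^P(u_n)=m_n$, $\sup_n\mathrm E^P(|u_n|)<\infty$, and*

$$\mathrm E\big(|Z_n-\hat{\mathrm E}_n(u_n)|\big)\le2n^2\delta_n.$$

*Proof.* The first claim is immediate. Splitting off one sample gives

$$nZ_n\ge Z_1(X_1)+(n-1)Z_{n-1}(X_2,\dots,X_n)\quad\text{almost surely.}$$

Together with (2), this yields $u_n\ge Z_1-(n-1)(m_n-m_{n-1})\ge Z_1-(\overline e-m_1)$. So the $u_n$ have a common integrable minorant and bounded means, which proves the second claim.

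Let $\Pi_k$ denote integration over the $k$-th coordinate. These operators commute and are contractions on integrable maps. By telescoping,

$$Z_n-m_n=\sum_k(1-\Pi_k)\prod_{l>k}\Pi_l\,Z_n,$$

while, by symmetry of $Z_n$,

$$\hat{\mathrm E}_n(u_n)-m_n=\sum_k(1-\Pi_k)\prod_{l\ne k}\Pi_l\,Z_n.$$

Subtracting, and telescoping $1-\prod_{l<k}\Pi_l$ in the same way, we find

$$Z_n-\hat{\mathrm E}_n(u_n)=\sum_{j<k}\Big(\prod_{l>j,\ l\ne k}\Pi_l\Big)(1-\Pi_j)(1-\Pi_k)Z_n.$$

Now $(1-\Pi_1)(1-\Pi_2)Z_n=\mathrm E(\square Z_n\mid X_1,\dots,X_n)$. By symmetry and (3), each of the $\binom n2$ terms has expected absolute value at most $4\delta_n$. ∎

The rest of the proof combines this lemma with the change of measure and truncation familiar from Cramér's theorem [5, Section 2.2].

**The lower bound.** Fix a decomposition that satisfies (4), and fix $s>\max_i\mathrm{KL}(Q_i\|P)$. There is a $\gamma>0$ such that, for all large $n$,

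$$\sum_i\alpha_i\mathrm E^{Q_i}(u_n-f_{t_i})=m_n-\sum_i\alpha_i\mathrm E^{Q_i}(f_{t_i})\ge\gamma.$$

Choose $i=i(n)$ such that $y=u_n-f_{t_i}$ has $\mathrm E^{Q_i}(y)\ge\gamma$. Since $Z_n\le\hat{\mathrm E}_n(f_{t_i})$, Lemma 9 gives $\mathrm E\big(\hat{\mathrm E}_n(y)^+\big)\le2n^2\delta_n$.

Let $w_i\le1/\alpha_i$ be the density of $Q_i$ with respect to $P$, and let $G$ be the event $\prod_{k\le n}w_i(X_k)\le\exp(ns)$. Changing measure and using the symmetry of $G$, we get

$$\exp(ns)\,\mathrm E\big(\hat{\mathrm E}_n(y)^+\big)\ge\mathrm E^{Q_i^n}\big(y(X_1)\mathbb I_G\big)\ge\gamma-\mathrm E^{Q_i}(|y|)\;Q_i^n\Big(\prod_{k=2}^nw_i(X_k)>\alpha_i\exp(ns)\Big).$$

The factor $\mathrm E^{Q_i}(|y|)$ is bounded in $n$, by Lemma 9. The last probability tends to zero for each of the finitely many $i$, by the law of large numbers for $\log w_i$ under $Q_i$. Hence $\delta_n\ge\gamma\exp(-ns)/(4n^2)$ for all large $n$, and the lower bound follows.

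**Separable classes.** Suppose that the bias is not constant, so $m_1<m_\infty$. By monotone convergence, some finite $H\subseteq T_0$ has $\mathrm E^P(\min_{t\in H}f_t)<m_\infty$. Partition $\mathbb R$ according to the first element of $H$ that attains this minimum. Conditioning $P$ on the parts of positive probability gives a decomposition that satisfies (4) and has finite relative entropies.

**Finite $T$.** Let $y_t=f_*-f_t$ and $\rho_t=\inf_{\lambda\ge0}\mathrm E^P(\exp(\lambda y_t))$. Let $\rho$ be the maximum in (5). We have

$$\delta_n\le b_n=\mathrm E\big(\max_t\hat{\mathrm E}_n(y_t)\big)\le\sum_{t:\,P(y_t>0)>0}\mathrm E\big(\hat{\mathrm E}_n(y_t)^+\big).$$

The right-hand side tends to zero by the law of large numbers in mean, so $m_\infty=\underline e$. For $\lambda>0$, the term with index $t$ is at most $\mathrm E^P(\exp(\lambda y_t))^n/(n\lambda)$. Therefore $\limsup_n\delta_n^{1/n}\le\rho$. It remains to show that $I\le-\log\rho_t$ whenever $P(y_t>0)>0$.

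For large $M$, the smooth convex function

$$\Lambda_M(\lambda)=\log\mathrm E^P\big(\exp(\lambda y_t)\mathbb I_{\{|y_t|\le M\}}\big)$$

tends to infinity as $\lambda\to\infty$. Let $\lambda_M$ be its largest minimiser on $[0,\infty)$. The minima increase with $M$ to some $v\le\log\rho_t$. The sets $\{\lambda\ge0:\Lambda_M(\lambda)\le v\}$ are non-empty, compact and nested, so they have a common point. Monotone convergence at that point shows that $v=\log\rho_t$.

For $\lambda>\lambda_M$, let $Q$ have the bounded density $\exp(\lambda y_t-\Lambda_M(\lambda))\mathbb I_{\{|y_t|\le M\}}$. Then

$$\mathrm E^Q(y_t)=\Lambda_M'(\lambda)>0,\qquad\mathrm{KL}(Q\|P)=\lambda\Lambda_M'(\lambda)-\Lambda_M(\lambda).$$

Since $\lambda_M\Lambda_M'(\lambda_M)=0$, this relative entropy tends to $-\Lambda_M(\lambda_M)$ as $\lambda\downarrow\lambda_M$.

For small $\alpha>0$ we can write $P=\alpha Q+(1-\alpha)Q'$, where $Q'$ is a probability measure with $\mathrm{KL}(Q'\|P)\le-\log(1-\alpha)$. This decomposition satisfies (4), because

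$$\alpha\mathrm E^Q(f_t)+(1-\alpha)\mathrm E^{Q'}(f_*)=\underline e-\alpha\mathrm E^Q(y_t)<m_\infty.$$

Letting $\alpha\downarrow0$, then $\lambda\downarrow\lambda_M$, and then $M\to\infty$ gives $I\le-\log\rho_t$. ∎

### A.5. Proof of Theorem 5

Let $K$ be the number of $X_1,\dots,X_n$ that lie in $A$, and put

$$g(i)=\mathrm E(Z_n\mid K=i)-\underline e-a(i/n-p),\qquad0\le i\le n.$$

For every $t$ we have $\mathrm E(Z_n\mid K=i)\le\ell_t(i/n)$. So, by (6),

$$g(i)\le-\kappa|i/n-p|^\beta,\qquad\text{while}\qquad\mathrm E(g(K))=-b_n.\tag{12}$$

Hence $b_n\ge\kappa\,\mathrm E(|K/n-p|)^\beta$. The quantity $\sqrt n\,\mathrm E(|K/n-p|)$ is positive and has a positive limit, so $b_n\ge cn^{-\beta/2}$.

Let $n\ge3$ and $\eta=(2b_n/\kappa)^{1/\beta}$. If $b_n\le c$ and $c$ is small enough, then $\eta<\min(p,1-p)$. The integers $j=\lfloor n(p-\eta)\rfloor$ and $k=\lceil n(p+\eta)\rceil$ then lie in $[0,n]$, and (12) gives $g(j),g(k)\le-2b_n$. Also by (12), some $i_0$ has $g(i_0)\ge-b_n$, and necessarily $j<i_0<k$.

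So some increment of $g$ between $j$ and $i_0$ is at least $b_n/(k-j)$, and some increment between $i_0$ and $k$ is negative. Therefore

$$\sum_{j<i<k}|g(i+1)-2g(i)+g(i-1)|\ge\frac{b_n}{2n\eta+2}.\tag{13}$$

Consider the event that $X_1,X_2\in A$, that $X_{n+1},X_{n+2}\notin A$, and that exactly $i-1$ of $X_3,\dots,X_n$ lie in $A$. By symmetry of $Z_n$, the conditional expectation of $\square Z_n$ on this event is $g(i+1)-2g(i)+g(i-1)$. Let $\pi$ be the binomial mass function with parameters $N=n-2$ and $p$. Then (3) gives

$$4\delta_n\ge p^2(1-p)^2\sum_{j<i<k}\pi(i-1)\,|g(i+1)-2g(i)+g(i-1)|.\tag{14}$$

For $0\le l\le N$ we have $\binom Nl\ge(2N)^{-1/2}\exp(N\mathrm H(l/N))$, where $\mathrm H$ is the binary entropy [3, Lemma 17.5.1]. Bounding relative entropy by the chi-square divergence, we obtain

$$\pi(l)\ge\frac1{\sqrt{2N}}\exp\Big(-\frac{(l-Np)^2}{Np(1-p)}\Big).$$

For $j<i<k$ we have $|i-1-Np|\le n\eta+1$. Since $N\ge n/3$, it follows that $\pi(i-1)\ge c_1n^{-1/2}\exp(-C_1n\eta^2)$, where $c_1,C_1>0$ depend only on $p$. Moreover, $2n\eta+2\le4\sqrt n\exp(n\eta^2)$. Inserting these bounds and (13) into (14) proves (7).

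If $b_n=O(n^{-\beta/2})$, the exponential in (7) is bounded away from zero. This gives the contraction and the positivity of the lower limit. That limit is finite because $\sum_{k\ge n}\delta_k\le2b_n=O(n^{-\beta/2})$. ∎

### A.6. Proof of Proposition 6

The class is separable and non-negative, so Theorem 3 applies. Let $w_t=p_t/p_o$. If one corner $t^*$ minimises $w_t(x)$ for almost all $x\in B$, then $L_n=\hat{\mathrm E}_n(f_{t^*})$ almost surely, and $b_n=0$. It therefore suffices to show that a stall at any $n$ produces such a corner. We may assume that $B$ is not a null set.

By Part 3 of Theorem 3, for almost all $(x,y)\in B^2$, the map

$$\theta\mapsto\min_{t\in T}\{(1-\theta)w_t(x)+\theta w_t(y)\}$$

is affine on each interval $[j/n,(j+1)/n]$. A minimiser $t=(\mu,\sigma)$ at the midpoint of such an interval is then a minimiser throughout it. If a coordinate of $t$ is interior to its range, the corresponding partial derivatives of $w_t(x)$ and $w_t(y)$ must both vanish.

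If $\mu$ is interior, this forces $x=y=\mu$. If $\mu$ is an endpoint and $\sigma$ is interior, it forces $|x-\mu|=|y-\mu|$. Both conditions confine $(x,y)$ to a null set. So, for almost all $(x,y)$, each of these minimisers is a corner.

If adjacent intervals have different corners $s$ and $t$, then at their common endpoint $j/n$,

$$(n-j)(w_s-w_t)(x)+j(w_s-w_t)(y)=0.$$

The left-hand side is real analytic and not identically zero, so this too happens only on a null set. Hence, for almost all $(x,y)\in B^2$, a single corner minimises both $w_t(x)$ and $w_t(y)$ over $T$.

By Fubini's theorem, we can fix an $x$ for which this holds for almost all $y\in B$, and at which distinct corners give distinct values of $w_t(x)$. The corner that is minimal at this $x$ is then minimal at almost all $y\in B$. ∎

### A.7. Verification of the Examples in Section 4.2

When $P$ has finite support, $L_n=\psi(\nu)$, where $\nu$ is the vector of relative frequencies and $\psi$ is concave. By (8) and Lemma 7, $n\in S$ if and only if, for every sample of size $n+1$, the map $\psi$ is affine on the convex hull of the leave-one-out frequency vectors.

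**(a)** These hulls are the intervals $[j/n,(j+1)/n]$ and the two endpoints of $[0,1]$. The only kink of $\psi$ is at $\theta$. So $n\in S$ exactly when $n\theta\in\mathbb Z$.

**(b)** We have $m_n=0$ for $n\le N+1$, and $m_{N+2}>0$. Now apply Part 2 of Theorem 3.

**(c)** Here $\psi=\min(1/6,h)$, where

$$h(\nu)=\min_i\min\big(\nu_i,\tfrac12-\nu_i\big)=\tfrac14-\tfrac12\sum_{i=2}^4\big|\nu_1+\nu_i-\tfrac12\big|.$$

On each of the eight regions cut out by the planes $\nu_1+\nu_i=1/2$, the map $h$ equals a single term $\nu_i$ or $\frac12-\nu_i$.

Over the leave-one-out vectors of a sample, the frequency $\nu(A)$ of any set $A$ takes at most two consecutive values in $\frac1n\mathbb Z$. So no hull has points strictly on both sides of a plane $\nu(A)=j/n$.

All kinks of $\psi$ lie on planes $\nu(A)\in\frac16\mathbb Z$, so $6\in S$. A sample of size three misses a point, so $h\le0$ and $\psi=h$ on its hull, and therefore $2\in S$. For the sample $(1,1,2,3,4)$, we have $L_5=1/10$, whereas the leave-one-out values average to $1/15$. Hence $4\notin S$. ∎
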